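# ON POINTWISE UNIVERSAL UNBIASEDNESS OF DELTA ESTIMATORS ALONG SPARSE SMOOTHING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the smoothing parameters of a delta estimator can be chosen, once and for all, so that its bias vanishes almost everywhere for every curve in $L_p(\mu)$. Here $\mu$ is a Borel measure on $\mathbb R^d$ that is finite on compact sets. We give necessary and sufficient conditions for a sequence of kernels to have such a subsequence. They cover arbitrary kernels if $p\ge2$, nonnegative or localized kernels if $1<p<2$, and uniformly localized kernels with a continuity property if $p=1$. No maximal inequality has to be checked. Counterexamples show that the restrictions for $p<2$ cannot be deleted. They can be relaxed by averaging or trimming the estimator.

Keywords: Delta estimators; Universal unbiasedness; Almost everywhere convergence; Weak type inequalities; Martingales.

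## 1. INTRODUCTION

Let $\mu$ be a nonzero Borel measure on $\mathbb R^d$, finite on compact sets, and let $\mu_C$ be its restriction to $C$. Fix $1\le p<\infty$. If $X_1,\dots,X_n$ are independent with $\mu$-density $f$, the delta estimator $\widehat f_n(x)=n^{-1}\sum_iK_m(x,X_i)$ has expectation

$$\alpha_mf(x)=\int K_m(x,z)f(z)\,\mu(dz).$$

The smoothing parameter $m$ runs over a directed set $\mathbb I$. We assume throughout that $K_m$ is a real Borel function and that, for each $f\in L_p(\mu)$, the integral converges absolutely for almost every $x$.

Theorem 1 of Delgado and Vidal (1999) concerns universal unbiasedness in norm, that is, $\|\alpha_mf-f\|_{L_p(\mu)}\to0$ for all $f\in L_p(\mu)$. It has four hypotheses.

**A.1.** The operators with kernels $|K_m|$ are uniformly bounded on $L_p(\mu)$.

**A.2.** $\|\alpha_m1-1\|_{L_p(\mu)}\to0$.

**A.3.** Compact sets have finite measure.

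**A.4.** $\int_{\|x-z\|>\delta}|K_m(x,z)|\,\mu_C(dz)\to0$ in $L_p(\mu_C)$, for every $\delta>0$ and compact $C$.

(For infinite measures A.2 needs a correction; see Remark 3.) Convergence in norm gives almost everywhere convergence along a subsequence. That subsequence depends on the unknown $f$, so a statistician cannot use it. We look for one sequence that serves all curves.

**Definition 1** *A sequence $\{m_k\}$ is pointwise universal in $L_p(\mu)$ if, for every $f\in L_p(\mu)$, $\alpha_{m_k}f\to f$ almost everywhere.*

Vidal-Sanz and Delgado (2004) develop the theory in norm. Vidal-Sanz (2005) obtains pointwise results under a boundedness hypothesis on the maximal operator. Subsequence theorems without that hypothesis are known for special structures. Marcinkiewicz (1936) treats orthogonal series in $L_2$. Projections and finite rank operators are studied by Ciach, Jajte and Paszkiewicz (1996) and Hensz-Chądzyńska, Jajte and Paszkiewicz (1997); see Berná et al. (2026) for maximal inequalities for bases. The closest result for $p<2$ is due to Kostyukovsky and Olevskii (2005): every nonnegative convolution approximate identity in one dimension has a pointwise universal subsequence in $L_1$. We know of no characterization for general kernels and measures.

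The main result of this paper is such a characterization, valid for all kernels when $p\ge2$ and under side conditions when $p<2$. It implies that the corrected conditions A.1–A.4 already give pointwise universal sequences for every $p\ge2$, and for every $p>1$ when the kernels are nonnegative. In fact every sequence that increases fast enough will do.

**Definition 2** *A property holds for every sufficiently sparse sequence if there is a rule $\Psi$, assigning an element of $\mathbb I$ to each finite (possibly empty) string in $\mathbb I$, such that the property holds whenever $m_k\ge\Psi(m_1,\dots,m_{k-1})$ for all $k$.*

Such sequences always exist, and every sequence that diverges in $\mathbb I$ contains one. The rule depends on the kernels and on $\mu$, but not on $f$. We give no explicit growth rate.

Section 2 states the characterization. Section 3 studies averaged and trimmed estimators, and Section 4 shows that the conditions are sharp. Section 5 gives examples and Section 6 deduces consistency. All proofs are collected in Section 7.

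## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR POINTWISE UNIVERSAL UNBIASEDNESS

The first three conditions will turn out to be necessary.

**B.1.** There are Borel functions $v>0$ and $u\ge0$, with $u\in L_{p/(p-2)}(\mu)$ if $p>2$ and $u=0$ if $p\le2$, such that
$$\int_{\{|\alpha_mf|>1\}}v\,d\mu\le\int\left(|f|^p+uf^2\right)d\mu\qquad\text{for all }m\text{ and }f\in L_p(\mu).\tag{1}$$

**B.2.** $\alpha_mf\to f$ in $\mu_C$-measure, for every $f\in L_p(\mu)$ and compact $C$.

**B.3.** (For $p<2$.) For every compact $C$ there are a Borel function $v_C>0$ and Borel sets $G_m\subset C$, with $\mu(C\setminus G_m)\to0$, such that
$$\int_{G_m\cap\{|\alpha_m(I_Cg)|>1\}}v_C\,d\mu\le\int g^2\,d\mu\qquad\text{for all }m\text{ and }g\in L_2(\mu).$$

The next three are side conditions. Each is understood for every $\delta>0$ and compact $C$.

**L.1.** $\int_{\|x-z\|>\delta}|K_m(x,z)|\,\mu_C(dz)\to0$ in $\mu_C$-measure.

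**L.2.** $\operatorname{ess\,sup}_{z\in\mathbb R^d}\int_{\|x-z\|>\delta}|K_m(x,z)|\,\mu_C(dx)\to0$.

**L.3.** For each $m$ and almost every $z$, $\int|K_m(x,z')-K_m(x,z)|\,\mu_C(dx)\to0$ as $z'\to z$.

**Theorem 1** *Assume B.1, B.2 and, if $p<2$, B.3. Then every sufficiently sparse sequence is pointwise universal in $L_p(\mu)$ in each of these cases:*

*(a) $p\ge2$;*

*(b) $1<p<2$ and L.1 holds;*

*(c) $p=1$ and L.2, L.3 hold.*

*Conversely, for any $p\ge1$ and any kernels, a pointwise universal sequence $\{\alpha_{m_k}\}$, indexed by $k$, satisfies B.1, B.2 and, if $p<2$, B.3. It even satisfies (1) with $\sup_k|\alpha_{m_k}f|$ in place of $|\alpha_mf|$.*

For nonnegative kernels, B.3 and L.1 are automatic.

**Proposition 1** *Let $p<2$ and assume B.1. Then B.3 holds if for every compact $C$ there is $c>0$ with*
$$\mu\Big\{x\in C:\int_C|K_m(x,z)|\,\mu(dz)>c\Big\}\to0.\tag{2}$$
*If $K_m\ge0$, then B.2 implies both (2) and L.1.*

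Theorem 1 and Proposition 1 give the following at once.

**Corollary 1** *Let $\mathbb I=\mathbb N$. If $p\ge2$, or if $p>1$ and $K_m\ge0$, a pointwise universal subsequence exists if and only if some subsequence satisfies B.1 and B.2. In cases (b) and (c), one exists if and only if some subsequence satisfies B.1–B.3.*

**Remark 1** *By Chebyshev's inequality, B.1 holds whenever the $\alpha_m$ are uniformly bounded on $L_p(\mu)$, and hence under A.1. Likewise A.4 implies L.1. Given B.1, it is enough to check B.2 on a dense set.*

**Remark 2** *Passing to a subsequence is unavoidable. Multiply the dyadic histogram kernels on $[0,1)$ by $1+I_{J_m}(x)$, where the intervals $J_m$ shrink in length but cover each point infinitely often. All the conditions above hold, and yet $\limsup_m\alpha_m1=2$ on $[0,1)$.*

**Remark 3** *As printed, A.1–A.4 do not imply unbiasedness when $\mu$ is infinite. For Lebesgue measure on $\mathbb R$, the kernels $I_{[0,1]}(z-x-m)$ satisfy all four, while $\alpha_mf(x)\to0$. We therefore use a local form of A.2.*

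**A.2'.** $\|\alpha_mI_C-1\|_{L_p(\mu_C)}\to0$ for every compact $C$.

The next proposition is elementary. It repairs the theorem in norm and connects it with Theorem 1.

**Proposition 2** *Assume A.4 and that the $\alpha_m$ are uniformly bounded on $L_p(\mu)$.*

*(i) A.2 implies A.2' if $\mu$ is finite, or if A.4 holds with $\mu(dz)$ in its inner integral.*

*(ii) A.2' implies B.2.*

*(iii) Universal unbiasedness in norm holds if and only if A.2' holds and, for every compact $C$,*
$$\lim_{R\to\infty}\limsup_m\int_{\|x\|>R}|\alpha_mI_C|^p\,d\mu=0.$$

Combining these results strengthens the conclusion of Delgado and Vidal as follows.

**Corollary 2** *Assume A.1, A.2', A.3 and A.4. If $p\ge2$, or if $p>1$ and the kernels are nonnegative or satisfy (2), then every sufficiently sparse sequence is pointwise universal in $L_p(\mu)$.*

**Remark 4** *The proof splits $f$ into coarse, intermediate and fine scales. This is the classical device behind Marcinkiewicz's theorem, and LaVictoire (2011) uses it for ergodic averages. We claim no novelty for case (a) when the operators have finite rank and converge strongly. The necessity of B.1 for $p\le2$ is Nikishin's (1970) theorem. For $p>2$ we obtain the mixed bound (1) by adding Rosenthal's inequality to the method of Nikishin and Maurey (1974).*

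## 3. AVERAGED AND TRIMMED ESTIMATORS

If $1<p<2$ and B.3 and L.1 are dropped, convergence can fail only along a thin set of indices.

**Theorem 2** *Let $1<p<2$ and assume B.1 and B.2. Along every sufficiently sparse sequence, for every $f\in L_p(\mu)$ and almost every $x$,*
$$\frac1N\sum_{k\le N}|\alpha_{m_k}f(x)-f(x)|\to0,$$
*and, for all $\varepsilon>0$ and $s>1-p/2$,*
$$\#\{k\le N:|\alpha_{m_k}f(x)-f(x)|>\varepsilon\}=o(N^s).$$

Thus the averaged kernels $N^{-1}\sum_{k\le N}K_{m_k}$ are pointwise universal. When $p=1$, we can replace L.2 and L.3 by L.1 if observations falling in certain small sets are ignored.

**Theorem 3** *Let $p=1$, assume B.1–B.3 and L.1, and let $\mathcal F\subset L_1(\mu)$ be relatively weakly compact. For every sufficiently sparse sequence, with a rule depending on $\mathcal F$, there are Borel sets $Z_k$ such that $\sup_{f\in\mathcal F}\int_{Z_k}|f|\,d\mu\le2^{-k}$ and*
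$$\alpha_{m_k}(I_{Z_k^c}f)\to f\quad\text{a.e., for every }f\in L_1(\mu).$$
*Moreover, $\alpha_{m_k}f\to f$ a.e. for every $f\in\mathcal F$.*

## 4. SHARPNESS OF THE CONDITIONS

None of B.3, L.1, L.2 and L.3 can be deleted from Theorem 1, and the exponent in Theorem 2 cannot be lowered.

**Theorem 4** *Let $\mu$ be Lebesgue measure $\lambda$ on $[0,1)$. There are sequences of kernels, universally unbiased in norm, with the following properties.*

*(i) Given $1\le p<2$, they satisfy A.1–A.4 and L.1–L.3. For every subsequence $\{k_i\}$ there is a density $f\in\bigcap_{q<\infty}L_q$ with $\limsup_i\alpha_{k_i}f=\infty$ a.e. For this $f$, almost every $x$ and every $s<1-p/2$, we have $\#\{i\le N:\alpha_{k_i}f(x)>f(x)+1\}\ge N^s$ for all large $N$.*

*(ii) Given $1<p<2$, they satisfy A.1–A.3 and B.1–B.3, but no subsequence is pointwise universal.*

*(iii) For $p=1$, they are histogram kernels satisfying A.1–A.4, B.1–B.3 and whichever one of L.2, L.3 we choose. For every subsequence there is a density $f$ with $\limsup_i\alpha_{k_i}f=\infty$ a.e.*

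In particular, $p\ge2$ is the exact range in which the corrected conditions A.1–A.4 alone guarantee a pointwise universal sequence.

## 5. SOME EXAMPLES

### 5.1. SINGULAR INTEGRAL ESTIMATORS

Take Lebesgue measure and kernels $K_m(x-z)$ with
$$\sup_m\int|K_m|<\infty,\qquad\int K_m\to1,\qquad\int_{\|y\|>\delta}|K_m|\to0\quad(\delta>0).$$
Young's inequality gives B.1, and B.2 is clear for continuous $f$ with compact support. Conditions (2), L.1 and L.2 are immediate, and L.3 is the continuity of translation in $L_1$. So Theorem 1 applies for all $p\ge1$. This contains the theorem of Kostyukovsky and Olevskii.

### 5.2. HISTOGRAMS

Take Borel partitions, not necessarily nested, into cells of positive measure whose maximal diameter tends to zero. The operators are positive contractions and satisfy B.2, so Theorem 1 applies for all $p>1$. It applies for $p=1$ if almost every point is interior to its cell. The first construction in the proof of Theorem 4(iii) shows that this proviso cannot be omitted.

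### 5.3. REGRESSION WEIGHTS

Let $\mu$ be an arbitrary design distribution. Let $K\ge0$ be continuous and compactly supported, with $K(0)>0$. For $x$ in the support of $\mu$ and $h\downarrow0$, put
$$K_h(x,z)=\frac{K((x-z)/h)}{\int K((x-y)/h)\,\mu(dy)}.$$
We use the covering argument of Devroye and Wagner (1980). Suppose $K\ge b>0$ on the ball of radius $r$ about $0$, and cover the support of $K$ by $J$ balls $B$ of diameter $r$. For $x\in z+hB$ the denominator is at least $b\mu(z+hB)$. Hence $\int K_h(x,z)\mu(dx)\le J\sup K/b$.

Since $\alpha_h1=1$, Jensen's inequality gives B.1. Conditions B.2 and L.2 follow from the shrinking supports. Condition L.3 holds because the denominator is bounded below on compact subsets of the support. So Theorem 1 applies for all $p\ge1$, with no radial monotonicity of $K$ and no doubling property of $\mu$.

## 6. ON POINTWISE CONSISTENCY

Running slowly through a pointwise universal sequence also controls the random error.

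**Corollary 3** *Let $\{m_k\}$ be pointwise universal in $L_p(\mu)$, and suppose that $\beta_k(x)=\operatorname{ess\,sup}_z|K_{m_k}(x,z)|$ is finite a.e. for each $k$. There is a nondecreasing sequence $k(n)\to\infty$ with the following property. For every density $f\in L_p(\mu)$ and almost every $x$, the estimator with parameter $m_{k(n)}$ satisfies $\widehat f_n(x)\to f(x)$ almost surely.*

## 7. PROOFS

### 7.1. A COMMON CONSTRUCTION

**Change of measure.** Only countably many hyperplanes orthogonal to the axes carry mass. We may therefore translate the dyadic grid so that all its faces are $\mu$-null. Let $Q_1,Q_2,\dots$ be its half-open unit cubes. Let $\Delta_j$ be the finite partition formed by the grid cubes of side $2^{-j}$ in $Q_1\cup\dots\cup Q_j$ and by the rest of $\mathbb R^d$. These partitions are nested and generate the Borel sets.

Choose $w>0$, constant on each $Q_i$, so that $d\nu=w\,d\mu$ is a probability. Write $\|\cdot\|_q$ for the norm of $L_q(\nu)$, and set
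$$T_mg=w^{-1/p}\alpha_m(w^{1/p}g).$$
This operator has kernel $\kappa_m(x,z)=w(x)^{-1/p}K_m(x,z)w(z)^{1/p-1}$ with respect to $\nu$. Multiplication by $w^{1/p}$ is an isometry of $L_p(\nu)$ onto $L_p(\mu)$, so it suffices to prove the convergence statements for $T_m$.

Both $w$ and $1/w$ are locally bounded. Hence B.2 says that $T_mg\to g$ in $\nu$-measure, and L.1 passes to $(\kappa_m,\nu)$. For $p=1$ we have $\kappa_m(x,z)\nu(dx)=K_m(x,z)\mu(dx)$, so L.2 and L.3 pass as well.

On each $Q_i$, apply (1) to the appropriate constant multiple of $w^{1/p}g$, and sum over $i$ with small positive coefficients. This gives a measure $\rho\le\nu$, equivalent to $\nu$, with
$$\rho(|T_mg|>1)\le\int(|g|^p+\tilde ug^2)\,d\nu.\tag{3}$$
Here $\tilde u=uw^{2/p-1}$, which belongs to $L_{p/(p-2)}(\nu)$ if $p>2$. Similarly, B.3 gives measures $\rho_i$ equivalent to $\nu$ on $Q_i$, and sets $G_{m,i}\subset Q_i$ with $\nu(Q_i\setminus G_{m,i})\to0$, such that
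$$\rho_i(G_{m,i}\cap\{|T_mg|>1\})\le\|g\|_2^2\quad\text{if }g=0\text{ off }Q_i.\tag{4}$$

**The rule.** Together with $m_k$ we build nested finite Borel partitions $\pi_k$, starting from $\pi_0=\Delta_0=\{\mathbb R^d\}$. The partition $\pi_k$ refines $\Delta_k$ and depends only on $m_1,\dots,m_k$. It is specified in each proof below.

Let $a_k$ be the least positive measure of a cell of $\pi_k$. Given $\pi_{k-1}$, put $t_k=2^k/a_{k-1}$ and choose $\eta_k>0$ with
$$t_k\sqrt{\eta_k}\le2^{-k}.$$
Choose a compact subset of each cell of $\pi_{k-1}$ so that their union $H_k$ satisfies $\nu(H_k^c)\le\eta_k$. In case (c) the cells have null boundaries, and we take these compact sets in their interiors. Let $\kappa_m^\circ(x,z)$ equal $\kappa_m(x,z)$ when $x,z$ lie in different cells of $\pi_{k-1}$, and zero otherwise. We require the following of $m=m_k$.

**R.1.** $\nu\big(\sum_{A\in\pi_{k-1}}|T_mI_A-I_A|>2^{-k}/t_k\big)\le2^{-k}$.

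**R.2.** When B.3 is assumed, $\nu(Q_i\setminus G_{m,i})\le2^{-k}$ for $i\le k$.

**R.3.** In case (b) and in Theorem 3, the set
$$H_k'=\Big\{x\in H_k:\int_{H_k}|\kappa_m^\circ(x,z)|\,\nu(dz)\le\eta_k\Big\}$$
has measure at least $1-2\eta_k$.

**R.4.** In case (c), $\operatorname{ess\,sup}_z\int_{H_k}|\kappa_m^\circ(x,z)|\,\nu(dx)\le2^{-k}$.

Each requirement holds for all large $m$. For R.1 and R.2 this follows from B.2 and B.3. For R.3 it follows from L.1, since disjoint compact sets are at positive distance. For R.4 it follows from L.2, since each compact set is at positive distance from the complement of its cell. As $\mathbb I$ is directed, this defines $\Psi$.

**Decomposition.** Write $T_k$, $\kappa_k$ and $\kappa_k^\circ$ for the objects with index $m_k$. Fix $f$ with $\|f\|_p\le1$, and put
$$f_k=E_\nu(f\mid\pi_k),\qquad d_k=f_k-f_{k-1},\qquad e_k=f-f_k.$$
Then $f_k\to f$ a.e., and
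$$|f_{k-1}|\le t_k,\qquad|d_k|\le t_{k+1},\qquad t_{k+1}\ge2t_k.\tag{5}$$
By R.1 and the Borel–Cantelli lemma, $T_kf_{k-1}-f_{k-1}\to0$ a.e. Thus
$$T_kf=T_kf_{k-1}+T_kd_k+T_ke_k,\qquad T_kf_{k-1}\to f\ \text{ a.e.}\tag{6}$$

Let $R_k$ be the operator with kernel $\kappa_k^\circ$, and let $D_k=T_k-R_k$. Then
$$D_kg=\sum_{A\in\pi_{k-1}}I_AT_k(I_Ag),$$
so $D_k$ commutes with multiplication by $\pi_{k-1}$-measurable functions. For $p\le2$, summing (3) over the cells shows that $D_k$ also satisfies (3). Applying this to $g_k/\varepsilon$ and using Borel–Cantelli, we obtain, for $p\le2$,
$$\sum_k\|g_k\|_p^p<\infty\quad\Longrightarrow\quad T_kg_k,\ D_kg_k,\ R_kg_k\to0\ \text{ a.e.}\tag{7}$$
We also use repeatedly that $h_k\to0$ a.e. if $\sum_k\|I_{B_k}h_k\|_1<\infty$ for sets $B_k$ with $\sum_k\nu(B_k^c)<\infty$.

### 7.2. PROOFS OF SECTION 2

Three lemmas are needed. The first is a known compactness property of integral operators; compare Schachermayer and Weis (1981).

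**Lemma 1** *Let $p>1$, and fix $m$ and $\varepsilon>0$. For all large $j$,*
$$\sup_{\|f\|_p\le1}\nu\big(|T_m(f-E_\nu(f\mid\Delta_j))|>\varepsilon\big)\le\varepsilon.$$

Proof. Let $S_n$ have kernel $|\kappa_m|I_{\{|\kappa_m|>n\}}$. We claim that, for some $n$, $\nu(S_n|g|>\varepsilon/2)\le\varepsilon/2$ whenever $\|g\|_p\le2$.

If not, monotone convergence gives $n_1<n_2<\cdots$ and $g_i\ge0$, with $\|g_i\|_p\le2$, such that each set
$$A_i=\Big\{x:\int_{n_i<|\kappa_m(x,z)|\le n_{i+1}}|\kappa_m(x,z)|g_i(z)\,\nu(dz)>\varepsilon/2\Big\}$$
has measure above $\varepsilon/2$. Since $p>1$, the function $g=\sup_ig_i/i$ lies in $L_p(\nu)$. Hence $S_0g$ is finite a.e., and it is bounded on a set $G$ with $\nu(G^c)<\varepsilon/4$. But $S_0g\ge(\varepsilon/2)\sum_iI_{A_i}/i$, whose integral over $G$ is infinite. This proves the claim.

Fix such an $n$ and put $\kappa'=\kappa_mI_{\{|\kappa_m|\le n\}}$. Conditional expectation is self-adjoint. So the contribution of $\kappa'$ at $x$ is at most
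$$\|\kappa'(x,\cdot)-E_\nu(\kappa'(x,\cdot)\mid\Delta_j)\|_{p/(p-1)}.$$
This bound does not involve $f$ and tends to zero for every $x$. For large $j$ it exceeds $\varepsilon/2$ only on a set of measure at most $\varepsilon/2$. ■

**Lemma 2** *Let $1\le p<2$ and assume B.1, B.3 and R.2. If $|g_k|\le|d_k|$, then $D_kg_k\to0$ a.e.*

Proof. The function $\varphi(t)=(1+t^2)^{p/2}$ has $\varphi''>0$. Put
$$\Phi(a,y)=\varphi(a+y)-\varphi(a)-\varphi'(a)y\ge0.$$
For each $r$ there is $c>0$ such that
$$\Phi(a,y)\ge c\min(y^2,|y|^p)\qquad(|a|\le r).$$
For $|y|\le1$ this is Taylor's formula. For $|y|\ge1$ and $p=1$ it follows from convexity in $y$. For $|y|\ge1$ and $p>1$, the ratio $\Phi(a,y)/|y|^p$ is continuous and positive, and it tends to $1$ as $|y|\to\infty$, uniformly for $|a|\le r$.

Let $B_k=\{|f_{k-1}|\le r\}$. Since $\int\varphi'(f_{k-1})d_k\,d\nu=0$, telescoping gives
$$c\sum_k\int_{B_k}\min(d_k^2,|d_k|^p)\,d\nu\le\sup_k\int\varphi(f_k)\,d\nu\le2.\tag{8}$$

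Fix $i$. For $k>i$ the set $B_k\cap Q_i$ is a union of cells of $\pi_{k-1}$. Write $I_{B_k\cap Q_i}g_k=g_k'+g_k''$, where $g_k'$ is the part on $\{|d_k|\le1\}$. By (8),
$$\sum_k\|g_k'\|_2^2<\infty,\qquad\sum_k\|g_k''\|_p^p<\infty.$$
By (7), $D_kg_k''\to0$ a.e. Summing (4) over the cells contained in $Q_i$ gives
$$\rho_i(G_{m_k,i}\cap\{|D_kg_k'|>\varepsilon\})\le\varepsilon^{-2}\|g_k'\|_2^2.$$
By R.2 and Borel–Cantelli, $D_kg_k'\to0$ a.e. on $Q_i$. Therefore $I_{B_k}D_kg_k\to0$ a.e. on $Q_i$. Finally, almost every point satisfies $\sup_k|f_k|\le r$ for some integer $r$. ■

**Lemma 3** *Suppose that $Sf=\sup_k|\alpha_{m_k}f|$ is finite a.e. for every $f\in L_p(\mu)$. Then B.1 holds with $Sf$ in place of $|\alpha_mf|$.*

Proof. We use three published results.

* For independent symmetric variables $Y_i$,
$$E\Big|\sum Y_i\Big|^p\le c_p\Big[\sum E|Y_i|^p+\Big(\sum EY_i^2\Big)^{p/2}\Big]$$
if $p>2$ (Rosenthal, 1970). For $p\le2$ the second term is unnecessary, as one sees by conditioning on the $|Y_i|$.
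* A convex set of nonnegative random variables that is bounded in probability is bounded in $L_1$ of some equivalent probability (Brannath and Schachermayer, 1999, Lemma 2.3).
* Let $y_t$ be points of a real normed space and $b_t$ real numbers. If $\sum\theta_tb_t\le\|\sum\theta_ty_t\|$ for all finite nonnegative combinations, there is a linear functional $\ell$ of norm at most one with $\ell(y_t)\ge b_t$ for all $t$ (Mazur and Orlicz, 1953).

Each $\alpha_m$ is continuous in $\nu$-measure. Indeed, a null sequence in $L_p(\mu)$ has a subsequence that is dominated in $L_p(\mu)$ and tends to zero a.e., and dominated convergence applies. By Banach's principle, for each $\varepsilon>0$ there is then $c>0$ such that $\nu(Sg>1)\le\varepsilon$ whenever $\|g\|_{L_p(\mu)}\le c$.

For finite families $g_i\in L_p(\mu)$ and $\theta_i\ge0$, put
$$Y=\sum_i\theta_iI_{\{Sg_i>1\}},\qquad\Lambda=\sum_i\theta_i\|g_i\|_{L_p(\mu)}^p+\Big\|\sum_i\theta_ig_i^2\Big\|_{L_{p/2}(\mu)},$$
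omitting the last term if $p\le2$. The functions $Y$ arising from families with $\Lambda\le1$ form a convex set. We show that it is bounded in $\nu$-probability.

By repeating functions we may assume $\theta_i\le1$. For $0<\tau\le1$, let $\xi_i$ be independent symmetric variables with values in $\{-1,0,1\}$ and $\Pr(\xi_i\ne0)=\tau\theta_i$. Put $g=\sum\xi_ig_i$. Integrating the moment inequality gives $E\|g\|_{L_p(\mu)}^p\le2c_p\tau$. So, for a small $\tau$ that does not depend on the family,
$$E\,\nu(Sg>1)\le\varepsilon+2c_p\tau c^{-p}\le2\varepsilon.$$

Now fix $x$. With probability at least $1-e^{-\tau Y(x)}$, some index $i$ with $Sg_i(x)>1$ has $\xi_i\ne0$. Condition on all the $|\xi_j|$ and fix such an $i$. Reversing all the other signs gives a function $g'$ with the same conditional law as $g$, and
$$Sg(x)+Sg'(x)\ge2Sg_i(x)>2.$$
Hence $\Pr(Sg(x)>1)\ge(1-e^{-\tau Y(x)})/2$. Integrating in $x$ yields $\nu(Y\ge1/\tau)\le7\varepsilon$, as required.

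There is therefore a finite measure $v\,d\mu$, with $v>0$, such that $\int Yv\,d\mu\le1$ whenever $\Lambda\le1$. By homogeneity in $\theta$, $\int Yv\,d\mu\le\Lambda$ for every family. If $p\le2$, a family with one member gives (1). If $p>2$, apply the Mazur–Orlicz theorem in $L_{p/2}(\mu)$ with
$$y_g=g^2,\qquad b_g=\int_{\{Sg>1\}}v\,d\mu-\int|g|^p\,d\mu.$$
The functional is represented by some $u_0\in L_{p/(p-2)}(\mu)$, and $u=|u_0|$ gives (1). ■

**PROOF OF THEOREM 1.**

For $p>1$, take $\pi_k=\Delta_{j_k}$, where $j_k>j_{k-1}$ is given by Lemma 1 with $m=m_k$ and $\varepsilon=2^{-k}$. Then $T_ke_k\to0$ a.e., and (6) gives
$$T_kf-f-T_kd_k\to0\quad\text{a.e.}\tag{9}$$
By the square function inequality of Burkholder (1966), $\sigma=(\sum_kd_k^2)^{1/2}$ belongs to $L_p(\nu)$.

*Case (a).* By (3) and Hölder's inequality,
$$\sum_k\rho(|T_kd_k|>\varepsilon)\le\int(\varepsilon^{-p}\sigma^p+\varepsilon^{-2}\tilde u\sigma^2)\,d\nu<\infty.$$
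Hence $T_kd_k\to0$ a.e., and (9) finishes the proof.

*Case (b).* By (9) and Lemma 2, it remains to show that $R_kd_k\to0$ a.e. Split $d_k$ into its parts on the three sets
$$\{|d_k|\le t_k\}\cap H_k,\qquad\{|d_k|\le t_k\}\setminus H_k,\qquad\{|d_k|>t_k\}.$$
By R.3, the image of the first part under $R_k$ is at most $t_k\eta_k\le2^{-k}$ in absolute value on $H_k'$. The second part has norm at most $t_k\eta_k^{1/p}\le2^{-k}$, so (7) applies to it.

For the third part, let $d^*=\sup_k|d_k|\le\sigma$. Consider a point where $d^*<\infty$ and $|d_l|>t_l$ for some $l$, and take the last such $l$. By (5), for $k<l$,
$$|d_k|\le t_{k+1}\le2^{k+1-l}t_l\le2^{k+1-l}d^*.$$
Consequently
$$\sum_k|d_k|^pI_{\{|d_k|>t_k\}}\le3(d^*)^p.$$
The right side is integrable, so (7) applies again.

*Case (c).* Once $m_k$ is chosen, call a cell $A$ of $\Delta_j$ regular if
$$\sup_{z,z'\in A}\int_{H_k}|\kappa_k(x,z)-\kappa_k(x,z')|\,\nu(dx)\le2^{-k}.$$
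By L.3, almost every point lies in a regular cell for all large $j$. Take $\pi_k=\Delta_{j_k}$, with $j_k>j_{k-1}$ so large that the union $U_k$ of the irregular cells has measure at most $2^{-k}$. We have
$$T_k(d_k+e_k)=D_kd_k+R_k(d_k+I_{U_k}e_k)+T_k(I_{U_k^c}e_k)+D_k(I_{U_k}e_k).$$
By (6), it is enough to show that the four terms tend to zero a.e.

Lemma 2 handles the first term. By R.4, the second has $L_1$ norm at most $4\cdot2^{-k}$ on $H_k$.

The function $e_k$ has integral zero on each cell $A$ of $\pi_k$. In the integral over $A$ we may therefore subtract $\kappa_k(x,z_A)$ from the kernel, for any $z_A\in A$. Summing over the regular cells gives
$$\|I_{H_k}T_k(I_{U_k^c}e_k)\|_1\le2^{-k}\|e_k\|_1\le2^{1-k},\tag{10}$$
which handles the third term.

For the fourth, fix $l$ and put $U_k'=U_k\setminus\bigcup_{l\le i<k}U_i$ for $k\ge l$. The set removed is $\pi_{k-1}$-measurable. Hence
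$$D_k(I_{U_k}e_k)=D_k(I_{U_k'}e_k)\quad\text{off }\bigcup_{i\ge l}U_i.$$
The sets $U_k'$ are disjoint, and $U_k'$ is $\pi_k$-measurable. Therefore
$$\sum_{k\ge l}\|I_{U_k'}e_k\|_1\le2\sum_{k\ge l}\|I_{U_k'}f\|_1\le2.$$
By (7), the fourth term tends to zero a.e. outside a set of measure at most $2^{1-l}$. Let $l\to\infty$.

*The converse.* Almost everywhere convergence implies B.2. Lemma 3 gives B.1 in its maximal form. If $p<2$, apply Lemma 3 with exponent $2$ to the operators $g\mapsto\alpha_{m_k}(I_Cg)$. This gives B.3 with $G_m=C$. ■

**PROOF OF PROPOSITION 1.**

Let $G_m$ be the complement in $C$ of the set in (2). For $g\in L_2(\mu)$, put $g'=gI_CI_{\{|g|>1/(2c)\}}$. On $G_m$ we have $|\alpha_m(I_Cg)|\le|\alpha_mg'|+1/2$. Applying B.1 to $2g'$ gives
$$\int_{G_m\cap\{|\alpha_m(I_Cg)|>1\}}v\,d\mu\le2^p\int|g'|^p\,d\mu\le4c^{2-p}\int g^2\,d\mu,$$
which is B.3.

Now let $K_m\ge0$. Applying B.2 to $I_C$ gives (2) with $c=2$. Split $C$ into finitely many Borel sets $A$ of diameter at most $\delta$. On $A$ the integral in L.1 is at most $\alpha_mI_{C\setminus A}$, which tends to zero in measure there. ■

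**PROOF OF PROPOSITION 2.**

Let $M$ bound the operator norms, and let $C_\delta$ be the closed $\delta$-neighbourhood of $C$. Then $\gamma_\delta=\mu(C_\delta\setminus C)^{1/p}\to0$ as $\delta\to0$.

(i) Write $\alpha_mI_C=\alpha_m1-\alpha_mI_{C_\delta\setminus C}-\alpha_mI_{C_\delta^c}$. The middle term has norm at most $M\gamma_\delta$. The last term tends to zero in $L_p(\mu_C)$. This is immediate under the stronger form of A.4. If $\mu$ is finite, use A.4 on a large ball and the bound $M$ outside it.

(ii) On $C_\delta$,
$$\alpha_mI_C-I_C=(\alpha_mI_{C_\delta}-1)-\alpha_mI_{C_\delta\setminus C}+I_{C_\delta\setminus C}.$$
On bounded sets outside $C_\delta$, A.4 shows that $\alpha_mI_C\to0$ in $L_p$. Hence, for each compact $C'$,
$$\limsup_m\|\alpha_mI_C-I_C\|_{L_p(\mu_{C'})}\le(M+1)\gamma_\delta.$$
Let $\delta\to0$. Indicators of compact sets span a dense subspace, so $\alpha_mf\to f$ in $L_p(\mu_{C'})$ for every $f$.

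(iii) For necessity take $f=I_C$. Conversely, the tail condition makes the convergence of $\alpha_mI_C$ global, and density extends it to all $f$. ■

### 7.3. PROOFS OF SECTION 3

**PROOF OF THEOREM 2.**

Relation (9) used only R.1 and Lemma 1, so it holds here. Since $p<2$, Minkowski's inequality gives $\sum_k\|d_k\|_p^2\le\|\sigma\|_p^2<\infty$.

By (3), $\rho(|T_kd_k|>t)\le\min(1,t^{-p}\|d_k\|_p^p)$. Integrating in $t$ and using the Cauchy–Schwarz inequality,
$$\sum_k\frac1k\int|T_kd_k|\,d\rho\le\frac p{p-1}\sum_k\frac{\|d_k\|_p}k<\infty.$$
For $s>1-p/2$, Hölder's inequality gives
$$\sum_kk^{-s}\rho(|T_kd_k|>\varepsilon)\le\varepsilon^{-p}\Big(\sum_k\|d_k\|_p^2\Big)^{p/2}\Big(\sum_kk^{-2s/(2-p)}\Big)^{1-p/2}<\infty.$$
So $\sum_k|T_kd_k|/k$ and $\sum_kk^{-s}I_{\{|T_kd_k|>\varepsilon\}}$ converge a.e., simultaneously for all rational $\varepsilon>0$ and $s>1-p/2$. Kronecker's lemma and (9) give both assertions. ■

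**PROOF OF THEOREM 3.**

After the change of measure, $\mathcal F$ is uniformly $\nu$-integrable by the Dunford–Pettis theorem. Take $\eta_k$ so small that, in addition, $\nu(Z)\le3\sqrt{\eta_k}$ implies $\sup_{\mathcal F}\int_Z|f|\,d\nu\le2^{-k}$.

Once $m_k$ is chosen, R.3 and Fubini's theorem give
$$\int_{H_k'}|\kappa_k^\circ(x,z)|\,\nu(dx)\le\sqrt{\eta_k}\tag{11}$$
for all $z\in H_k$ outside a set $Z'$ of measure at most $\sqrt{\eta_k}$.

Choose a set $W_k$, with $\nu(W_k^c)\le2^{-k}$, on which $\int|\kappa_k(x,z)|\nu(dz)$ is bounded. For almost every $z$, the section $I_{W_k}\kappa_k(\cdot,z)$ lies in the separable space $L_1(\nu)$. Cover that space by countably many balls of diameter $2^{-k}$. Their preimages are Borel sets, by Fubini's theorem. Finitely many of them cover $\mathbb R^d$ up to a set $Z''$ of measure at most $\eta_k$.

Put $Z_k=H_k^c\cup Z'\cup Z''$, so that $\nu(Z_k)\le3\sqrt{\eta_k}$. Let $\pi_k$ be generated by $\pi_{k-1}$, $\Delta_k$, $Z_k$ and these finitely many preimages. Then
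$$T_k(I_{Z_k^c}f)=T_kf_{k-1}-T_k(I_{Z_k}f_{k-1})+D_k(I_{Z_k^c}d_k)+R_k(I_{Z_k^c}d_k)+T_k(I_{Z_k^c}e_k).$$
The first term tends to $f$ by (6). The other four tend to zero a.e.:

* the second by (7), since $\|I_{Z_k}f_{k-1}\|_1\le3\cdot2^{-k}$;
* the third by Lemma 2;
* the fourth because, by (11), its $L_1$ norm on $H_k'$ is at most $2\sqrt{\eta_k}$;
* the fifth because, as in (10), its $L_1$ norm on $W_k$ is at most $2^{1-k}$.

If $f\in\mathcal F$, then (7) also gives $T_k(I_{Z_k}f)\to0$ a.e. ■

### 7.4. PROOFS OF SECTION 4

**PROOF OF THEOREM 4.**

Let $\mathcal D_k$ be the dyadic partition of $[0,1)$ into intervals of length $2^{-k^2}$. Let $P_k$ denote both its averaging operator and the kernel of that operator. Then $P_kf\to f$ a.e. for integrable $f$. Let $r_k=\pm1$ according to binary digit number $k^2+1$.

For $1\le j\le k$, let $F_{k,j}$ be the set of points whose first digit $1$ after position $k^2$ occurs at position $k^2+j$. For fixed $k$ these sets are disjoint, have measure $2^{-j}$, and are independent of $\mathcal D_k$. Sets with different $k$ use disjoint blocks of digits, so they are independent.

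Given a subsequence $\{k_i\}$, choose for each $j$ a set $\mathcal S_j$ of $j2^j$ of its terms, all at least $j$. Since $(1-2^{-j})^{j2^j}\le e^{-j}$, Borel–Cantelli shows that
$$\text{almost every }x\text{ lies in }\bigcup_{k\in\mathcal S_j}F_{k,j}\text{ for all large }j.\tag{12}$$

*Part (i).* Put
$$h_k=\sum_{j\le k}j^{-2}2^{j/p}I_{F_{k,j}},\qquad K_k(x,z)=P_k(x,z)\big(1+h_k(x)r_k(z)\big).$$
The function $h_k$ has $L_p$ norm at most $2$ and is independent of $\mathcal D_k$. Hence A.1 holds with bound $3$. Also $\alpha_k1=1$, and $K_k$ is a step function that vanishes for $|x-z|>2^{-k^2}$. So A.1–A.4 and L.1–L.3 hold, and Proposition 2 gives convergence in norm.

Let $b_1=0$, and let $b_i=2^{-l/2}/l$ for $2^l\le i<2^{l+1}$, $l\ge1$. Then $\sum b_i^2<\infty$. The Riesz products
$$f^{(i)}=\prod_{n\le i}(1+b_nr_{k_n})$$
form a martingale that is bounded in every $L_q$, $q<\infty$. Its limit $f$ is a density. It is positive a.e., because $\sum b_nr_{k_n}$ converges a.e. By independence,
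$$\alpha_{k_i}f=P_{k_i}f+b_ih_{k_i}f^{(i-1)}.$$

Fix $\theta\in(p/2,1)$ and put $j=\lceil\theta l\rceil\le l$. For $2^l\le i<2^{l+1}$, on $F_{k_i,j}$,
$$b_ih_{k_i}\ge l^{-3}2^{l(\theta/p-1/2)},$$
and the right side tends to infinity with $l$. The number of these $i$ for which $x\in F_{k_i,j}$ is binomial with mean $2^{l-j}\ge2^{l(1-\theta)-1}$. By Chebyshev's inequality and Borel–Cantelli, for almost every $x$ it is at least half its mean for all large $l$. Letting $\theta\downarrow p/2$ along a sequence proves (i).

*Part (ii).* Let $J_j=[2^{-j},2^{1-j})$ and
$$K_k(x,z)=P_k(x,z)+r_k(z)\sum_{j\le k}2^jI_{F_{k,j}}(x)I_{J_j}(z).$$
The integrals of $|K_k|$ in either variable are at most $2$. This gives A.1, B.1 and B.3. Moreover $\alpha_k1=1$, and $\alpha_k$ fixes any given dyadic step function for large $k$. So the operators converge strongly to the identity. Put
$$f=\sum_jjI_{J_j}\sum_{k\in\mathcal S_j}r_k.$$
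Then $\int|f|^p\le\sum_jj^p2^{-j}(j2^j)^{p/2}<\infty$. For $k\in\mathcal S_j$ we have $\alpha_kf=P_kf+j$ on $F_{k,j}$. By (12), $\alpha_{k_i}f$ is unbounded a.e.

*Part (iii).* For $j\ge1$ and each dyadic interval $Q$ of length at most $1/2$, we need a Borel set $V_{j,Q}$ with three properties:

* $0<\lambda(V_{j,Q})\le2^{-j}\lambda(Q)^2$;
* $V_{j,Q'}\subset V_{j,Q}$ whenever $Q'\subset Q$;
* the sets $V_{j,Q}$ with $Q$ of a given length are pairwise disjoint.

We give two constructions.

For the first, choose one after another pairwise disjoint, compact, nowhere dense sets $\Gamma_{j,Q}\subset Q$ with $0<\lambda(\Gamma_{j,Q})\le2^{-j}\lambda(Q)^3$. This is possible because finitely many such sets miss a subinterval of any interval. Put $V_{j,Q}=\bigcup_{Q'\subset Q}\Gamma_{j,Q'}$. This set lies in $Q$ and has measure at most $\frac43\,2^{-j}\lambda(Q)^3$.

For the second, let $Q$ have binary address $\epsilon_1\dots\epsilon_n$. Take the interval of length $4^{-n}$ with the same address in base four. Let $V_{j,Q}$ be its image under $y\mapsto2^{-j}(1+y)$.

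With either construction, put $V_k=\bigcup_{j\le k,\,Q\in\mathcal D_k}V_{j,Q}$, so that $\lambda(V_k)\le2^{-k^2}$. Let $K_k$ be the histogram kernel whose cells are, for $Q\in\mathcal D_k$,
$$A_{j,Q}=V_{j,Q}\cup\big((Q\cap F_{k,j})\setminus V_k\big)\quad(1\le j\le k),\qquad A_{0,Q}=Q\setminus\Big(V_k\cup\bigcup_jF_{k,j}\Big).$$
Null cells are ignored. Conditions A.1–A.3 and (2) are clear. Two points of the same cell that lie outside $V_k$ belong to the same $Q$. So $\iint_{|x-z|>\delta}K_k\le2\lambda(V_k)$ for large $k$, which is A.4. Propositions 1 and 2 give B.2, B.3 and convergence in norm. In the first construction every cell lies in one interval of $\mathcal D_k$, so L.2 holds. In the second every cell is a finite union of intervals, so L.3 holds.

Define densities
$$g_j=\sum_{Q\in\mathcal D_{\max\mathcal S_j}}\frac{\lambda(Q)}{\lambda(V_{j,Q})}I_{V_{j,Q}},\qquad f=\frac6{\pi^2}\sum_j\frac{g_j}{j^2}.$$
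Let $k\in\mathcal S_j$ and $Q\in\mathcal D_k$. By nesting, $g_j$ gives mass $\lambda(Q)$ to $V_{j,Q}$, whereas $\lambda(A_{j,Q})\le2^{1-j}\lambda(Q)$. Hence
$$\alpha_kf\ge\frac6{\pi^2}\,\frac{2^{j-1}}{j^2}\quad\text{on }F_{k,j}\setminus V_k.$$
Almost every point belongs to only finitely many $V_k$, so (12) completes the proof. ■

### 7.5. PROOFS OF SECTION 6

**PROOF OF COROLLARY 3.**

Choose $b_k>0$ with $\nu(\beta_k>b_k)\le2^{-k}$. Let $k(n)\to\infty$ so slowly that $b_{k(n)}^4\le n$ for large $n$. For almost every $x$ we have $\beta_k(x)\le b_k$ for large $k$. Hoeffding's inequality then gives, for large $n$,
$$\Pr\big(|\widehat f_n(x)-\alpha_{m_{k(n)}}f(x)|>\varepsilon\big)\le2\exp(-\varepsilon^2\sqrt n/2).$$
This bound is summable, and the bias tends to zero at almost every $x$. ■
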